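# A Maximum Flow from a Maximum Adjacency Ordering by One Greedy Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract** Nagamochi, Ishii and Ibaraki proved that, in an undirected graph with $n$ vertices, $m$ edges and non-negative real weights, a maximum flow between the last two vertices of a maximum adjacency ordering can be found in $O(m\log n)$ time. Their proof maintains a changing forest in dynamic trees. We give a short proof based on one greedy rule: visit the vertices from last to first, and let each pass its surplus or deficit to its earlier neighbors, the latest one first. A single invariant shows that the result is a maximum flow, and thereby also proves the lemma behind the Nagamochi–Ibaraki minimum cut algorithm. Given the ordering, the procedure uses only arrays and lists and takes $O(n+m)$ time, matching the linear bound of Arikati and Mehlhorn.

**Key words:** minimum cut, maximum flow, edge-connectivity, maximum adjacency ordering, greedy algorithm.

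# 1 Introduction

Throughout, $G=(V,E,c)$ is a loopless undirected graph with $n\ge 2$ vertices, $m$ edges and real weights $c(e)\ge 0$. It may be disconnected and may have parallel edges. For disjoint $X,Y\subseteq V$, let $c(X,Y)$ be the total weight of the edges between $X$ and $Y$, and put $c(X)=c(X,V-X)$. We identify a vertex $v$ with the set $\{v\}$. For a function $b:V\to\mathbb R$, we write $b(X)=\sum_{v\in X}b(v)$.

Fix an orientation of each edge. A *flow* is a function $f:E\to\mathbb R$ with $|f(e)|\le c(e)$ for all $e$, where a negative value means movement against the orientation. Let $\partial f(v)$ be the net amount leaving $v$. We call $f$ an *$(s,t)$-flow of value $\mu$* if $\partial f(s)=\mu$, $\partial f(t)=-\mu$, and $\partial f$ vanishes elsewhere.

A set $X$ with $s\in X$ and $t\notin X$ is an *$(s,t)$-cut* of *size* $c(X)$, and $\lambda_G(s,t)$ denotes the least such size. Every $(s,t)$-flow of value $\mu$ and every $(s,t)$-cut $X$ satisfy

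$$\mu=\partial f(X)\le c(X). \tag{1}$$

Hence, when equality holds, the flow is maximum and the cut is minimum.

For an ordering $v_1,\dots,v_n$ of $V$, put $V_i=\{v_1,\dots,v_i\}$ and $d_j=c(V_{j-1},v_j)$. The ordering is a *maximum adjacency (MA) ordering* if

$$c(V_{j-1},v_k)\le d_j\qquad(2\le j\le k\le n). \tag{2}$$

One can be computed in $O(m+n\log n)$ time [5]. The minimum cut algorithm of Nagamochi and Ibaraki [5] repeatedly computes an MA-ordering, records the cut around $v_n$, and contracts $v_{n-1}$ with $v_n$. By the following lemma, no cut destroyed by a contraction is smaller than the one just recorded.

**Lemma 1** [2, 3, 5, 8] *Every MA-ordering $v_1,\dots,v_n$ of $G$ satisfies $\lambda_G(v_{n-1},v_n)=c(v_n)$.*

Frank [2], Fujishige [3], and Stoer and Wagner [8] gave short proofs of Lemma 1, none of which produces a flow. Nagamochi, Ishii and Ibaraki [6] proved it constructively and obtained a maximum $(v_{n-1},v_n)$-flow in $O(m\log n)$ time. They split the weights into layers, show that removing a layer preserves the MA-ordering, and augment along a path in a forest of each layer. The time bound then requires dynamic trees, a heap, and delayed updates of the weights.

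The closest later work is that of Arikati and Mehlhorn [1], who compute such a flow in $O(m)$ additional time per ordering. The linear bound is therefore due to them. Preißer and Schmidt [7] sweep an MA-ordering backwards to find vertex-disjoint paths in simple unweighted graphs, using its decomposition into forests. Moving vertex excesses along single edges is familiar from preflow algorithms [4].

This note proves Lemma 1 and the theorem of [6] (Theorem 1 below) by a single induction. It needs no layers, forests or augmenting paths, and it uses no facts beyond (1) and (2). We know [1] only through its abstract and the account in [7], which calls its methods more involved than the forest argument for unweighted graphs. We have thus not compared the two proofs line by line, and cannot exclude an overlap between the procedures.

# 2 A Greedy Proof of Lemma 1

Fix an MA-ordering, and orient every edge from its later end to its earlier end. We maintain an *excess* $b(v)\in\mathbb R$ at each vertex, and move it by performing rounds $k=n,n-1,\dots,2$.

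**Round $k$.** Scan the edges $e=\{v_i,v_k\}$ with $i<k$ in order of *non-increasing* $i$. For each, set

$$f(e):=\max\{-c(e),\ \min\{c(e),\ b(v_k)\}\}, \tag{3}$$

subtract $f(e)$ from $b(v_k)$, and add it to $b(v_i)$.

Thus each edge takes as much as it can of the surplus or deficit still at $v_k$. Call $b$ *$k$-admissible* if $b(V)=0$, $b$ vanishes outside $V_k$, and

$$|b(X)|\le d_j\qquad\text{whenever } 2\le j\le k \text{ and } X\subseteq V_{j-1}. \tag{4}$$

**Claim 1** *For $2\le k\le n$, round $k$ turns a $k$-admissible $b$ into a $(k-1)$-admissible $b'$.*

**Proof:** Negating $b$ negates every amount sent in the round, so we may assume $b(v_k)\ge0$. Then all amounts sent are non-negative, and edges are saturated one after another until the excess of $v_k$ runs out. It does run out, because the scanned edges have total weight $d_k$, and $b(v_k)=-b(V_{k-1})\le d_k$ by (4). Hence $b'$ vanishes outside $V_{k-1}$, and $b'(V_{k-1})=0$.

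Let $2\le j\le k-1$ and $X\subseteq V_{j-1}$. If $X$ receives nothing, then $b'(X)=b(X)$ and (4) persists. Otherwise $b'(X)\ge b(X)\ge-d_j$, and by the scanning order all edges from $v_k$ to $W=\{v_j,\dots,v_{k-1}\}$ are saturated. The set $Y=V_{k-1}-X$ contains $W$, so it receives at least $c(W,v_k)$. Applying (4) to $Y\subseteq V_{k-1}$, and then (2), we obtain

$$b'(X)=-b'(Y)\le -b(Y)-c(W,v_k)\le d_k-c(W,v_k)=c(V_{j-1},v_k)\le d_j. \qquad\square$$

**Proof of Lemma 1:** Start from the excess $b_0$ with $b_0(v_{n-1})=d_n$, $b_0(v_n)=-d_n$, and $b_0=0$ elsewhere. It is $n$-admissible: a set $X\subseteq V_{j-1}$ has $b_0(X)=0$ unless $v_{n-1}\in X$, in which case $j=n$ and $b_0(X)=d_n$.

By Claim 1, the excess after the last round is $1$-admissible, hence identically zero. Each edge is scanned exactly once, so $f$ is a flow by (3), and the final excess equals $b_0-\partial f$. Therefore $f$ is a $(v_{n-1},v_n)$-flow of value $d_n=c(v_n)$. The cut $V-v_n$ has the same size, so by (1) the flow is maximum and the cut is minimum. □

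# 3 Algorithm

To implement Section 2, we only have to list the edges in scanning order. As usual, an addition, subtraction or comparison of weights costs unit time.

**Procedure SWEEP**

**Input:** $G=(V,E,c)$, given by adjacency lists, and an MA-ordering $v_1,\dots,v_n$.

**Output:** a maximum $(v_{n-1},v_n)$-flow $f$, with each edge oriented toward its earlier end.

```
1  for k := 1 to n do  L_k := empty list;  b(v_k) := 0;
2  for i := 1 to n do
3    for each edge e = {v_i, v_k} with k > i do  put e at the front of L_k;
4  b(v_{n-1}) := c(v_n);  b(v_n) := −c(v_n);
5  for k := n downto 2 do
6    for each edge e = {v_i, v_k} of L_k, from front to back, do
7      f(e) := max{−c(e), min{c(e), b(v_k)}};
8      b(v_k) := b(v_k) − f(e);  b(v_i) := b(v_i) + f(e);
9  return f.
```

**Theorem 1** *Given an undirected graph with non-negative real weights and an MA-ordering $v_1,\dots,v_n$ of it, SWEEP computes a maximum $(v_{n-1},v_n)$-flow in $O(n+m)$ time. The flow has value $c(v_n)$, and it is integral if the weights are integers.*

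**Proof:** Lines 1–3 place the edges $\{v_i,v_k\}$ with $i<k$ in $L_k$ in order of non-increasing $i$. Lines 4–8 then carry out the construction of Section 2, which yields a maximum flow of value $c(v_n)$. The procedure spends constant time per vertex and per edge, and its operations preserve integrality. □

This implies the $O(m\log n)$ bound of [6]. Indeed, the term $n$ matters only if there are isolated vertices, since otherwise $n\le2m$. If $m<n$ and the edges are given as a list of index pairs, we can sort them in $O(m\log n)$ time and skip the isolated vertices, whose rounds do nothing.

Two further observations concern the reach of Claim 1 and the role of the scanning order.

**Remark 1** Let $p<q$ and $\mu=\min\{d_{p+1},\dots,d_q\}$. The excess that is $\mu$ at $v_p$, $-\mu$ at $v_q$ and zero elsewhere is $q$-admissible. Rounds $q,\dots,2$ therefore give a $(v_p,v_q)$-flow of value $\mu$ in linear time. By (2), $\mu\ge c(V_p,v_q)$, so this flow certifies the known inequality $\lambda_G(v_p,v_q)\ge c(V_p,v_q)$.

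**Remark 2** The forests of [6] use the edges to the *earliest* neighbors first, and our sweep can fail with that order. Take edges $v_1v_2$, $v_1v_3$, $v_2v_3$, $v_1v_5$, $v_3v_5$ of weight $1$ and an edge $v_2v_4$ of weight $2$. Then $v_1,\dots,v_5$ is an MA-ordering, and after rounds $5$ and $4$ the excess is $(-1,2,-1,0,0)$. SWEEP passes the deficit of $v_3$ to $v_2$ and finishes in round $2$. Passing it to $v_1$ instead would leave two units to cross the edge $v_1v_2$ of weight $1$.
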